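# A SHORT PROOF THAT SPARSIFICATION SHOULD PRECEDE QUANTIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weight tensor can be pruned and then rounded ($\mathbf{S}\to\mathbf{Q}$), or rounded and then pruned ($\mathbf{Q}\to\mathbf{S}$). The main theorem of *Towards a Unified Theory of Quantization and Sparsity* states that, for magnitude pruning and symmetric max-scaled rounding to nearest, $\mathbf{S}\to\mathbf{Q}$ is never worse in any $L_p$ norm with $1\le p\le\infty$. We give a short, self-contained proof. The extra cost of pruning a weight instead of rounding it is a maximum of nondecreasing functions of the weight's magnitude, so the smallest weights are the cheapest to prune. This observation replaces the induction and case analysis of the original proof. It also shows that $\mathbf{S}\to\mathbf{Q}$ returns a closest sparse vector on the quantization grid.

## 1 INTRODUCTION

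Trained networks are often compressed in two ways before deployment. Quantization moves each weight to a grid of representable values, and sparsification replaces some weights by zero.

The two operations need not commute. Rounding can give different weights the same magnitude, after which pruning may discard the larger one. Harma et al. (2025) showed that pruning first is at least as accurate in the $L_1$ norm. Anonymous (n.d.), which we call the *source paper*, extended this to every $L_p$ norm. Both proofs examine the pairs of weights that the two orders treat differently.

We instead assign each weight a cost that does not depend on the order, and compare sums of costs. Our contributions are the following.

- We prove Theorem 1 of the source paper for all $p\in[1,\infty]$ from two identities and the convexity of $|t|^p$. No result of earlier work is assumed.
- We cover both treatments of tied magnitudes in the source paper: the one in its definition of pruning and the one in its proof.
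- We deduce that $\mathbf{S}\to\mathbf{Q}$ is optimal among all grid vectors with the required number of zeros.

Section 2 compares the argument with earlier ones, and Section 3 fixes the definitions. Section 4 states and discusses the theorem, whose complete proof is in Appendix A.

## 2 RELATED WORKS

Harma et al. (2025) observed that magnitude pruning preserves the scale of a max-scaled quantizer. Each coordinate therefore incurs either its pruning error or its original rounding error. We reuse this observation. Their comparison of the two orders for $p=1$ proceeds by cases on a pair of weights that collide after rounding.

The source paper contains the only earlier proof for all $p$ that we know of. It first develops order and sign properties of the quantizer (its Theorem 5, Corollary 6, and Lemmas 7 and 8). It then inducts over sets of indices, removes a colliding pair, and reduces to weights of equal sign. Finally, it treats the three possible positions of their common rounded value, each with an integral estimate. In our notation, those three cases establish $g(|\mathbf{w}_i|)\le g(|\mathbf{w}_j|)$ for a colliding pair. Our formula (1) shows at once that $g$ is monotone everywhere, which removes the cases, the pairing and the induction.

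Writing the effect of order as a difference of sums of error gaps is not new. Kim et al. (2026, Theorem 1) do so for squared errors, and our identity (2) is the coordinatewise $L_p$ version. Such an identity leaves the sign of the difference open. The step we add is formula (1), which determines it.

Beck & Hallak (2016) showed that a Euclidean projection onto the sparse vectors of a closed convex set, invariant under permutations and sign changes, can be supported on the entries of largest magnitude; see also Lu (2015, Theorem 2.1). Our Corollary 2 is an analogue for grids and general convex penalties.

## 3 PROBLEM FORMULATION

### 3.1 Quantization

Fix a closed set of levels $\mathcal{Q}\subseteq\mathbb{R}$, for example a finite one, with $0\in\mathcal{Q}=-\mathcal{Q}$. The levels need not be evenly spaced. The *grid* of $\mathbf{v}\in\mathbb{R}^d$ is
$$G(\mathbf{v})=\|\mathbf{v}\|_\infty\,\mathcal{Q}.$$
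A *naive symmetric tensor-wise max-scaled quantization scheme* $\overline{\mathbf{Q}}$ replaces each $\mathbf{v}_i$ by a nearest point of $G(\mathbf{v})$.

At midpoints of the grid, entries of equal magnitude are rounded to values of equal magnitude, as with ties-to-even or ties-away-from-zero. The source paper uses this convention implicitly in its Corollary 6 and Lemma 8. We need it only for the threshold rule below, where the theorem is false without it.

### 3.2 Sparsity

Fix $k\in\{0,\dots,d\}$. A *magnitude-based tensor-wise sparsification scheme* $\overline{\mathbf{S}}$ sets the smallest entries of $\mathbf{v}$ to zero by one of two rules.

- **Fixed count.** Prune exactly $k$ entries of smallest magnitude, breaking ties arbitrarily.
- **Threshold.** Prune $\mathbf{v}_i$ exactly when fewer than $k$ entries have strictly smaller magnitude. This removes the $k$ smallest entries together with all entries tied with them.

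The source paper defines the threshold rule in its Appendix B, while the exchanges studied in its Appendix C arise under the fixed-count rule. Under either rule, no pruned entry is larger in magnitude than a retained one.

### 3.3 Objective

Given weights $\mathbf{w}$, the order $\mathbf{S}\to\mathbf{Q}$ returns $\overline{\mathbf{Q}}(\overline{\mathbf{S}}(\mathbf{w}))$, and $\mathbf{Q}\to\mathbf{S}$ returns $\overline{\mathbf{S}}(\overline{\mathbf{Q}}(\mathbf{w}))$. We compare their distances to $\mathbf{w}$. Throughout, $G=G(\mathbf{w})$. We write $A$ for the set of indices that $\overline{\mathbf{S}}$ prunes from $\mathbf{w}$, and $B$ for the set that it prunes from $\overline{\mathbf{Q}}(\mathbf{w})$.

## 4 TENSOR-LEVEL ANALYSIS

**Theorem 1** (Anonymous, n.d., Theorem 1). *Let $\overline{\mathbf{Q}}$ and $\overline{\mathbf{S}}$ be as in Section 3, with either pruning rule. For every $\mathbf{w}\in\mathbb{R}^d$ and $p\in[1,\infty]$,*
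$$\left\|\mathbf{w}-\overline{\mathbf{Q}}\left(\overline{\mathbf{S}}(\mathbf{w})\right)\right\|_p\le\left\|\mathbf{w}-\overline{\mathbf{S}}\left(\overline{\mathbf{Q}}(\mathbf{w})\right)\right\|_p .$$

### 4.1 Proof Sketch

Consider a weight $x\ge0$. Storing a grid value $c\ge 0$ in place of zero saves $|x|^p-|x-c|^p$. By convexity, this saving is nondecreasing in $x$ for each fixed $c$. Rounding to nearest picks the $c$ with the largest saving, so its saving is also nondecreasing in $x$.

In either order, pruning a weight forfeits exactly this saving. The order $\mathbf{S}\to\mathbf{Q}$ prunes the smallest weights, so it forfeits the least.

### 4.2 Implications

The comparison uses only the size of $B$, and only the evenness and convexity of $|t|^p$. It therefore gives a stronger statement, proved in Appendix B.

**Corollary 2.** *Let $\mathbf{z}\in G^d$ have at least $|A|$ zero entries. For every even convex function $\varphi:\mathbb{R}\to\mathbb{R}$,*
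$$\sum_{i=1}^d\varphi\left(\mathbf{w}_i-\overline{\mathbf{Q}}\left(\overline{\mathbf{S}}(\mathbf{w})\right)_i\right)\le\sum_{i=1}^d\varphi(\mathbf{w}_i-\mathbf{z}_i).$$
*In particular, $\overline{\mathbf{Q}}(\overline{\mathbf{S}}(\mathbf{w}))$ is a closest such vector to $\mathbf{w}$ in all $L_p$ norms simultaneously, $1\le p\le\infty$.*

Once the grid and the number of pruned weights are fixed, no other mask or rounding rule can reduce the tensor-level error.

### 4.3 Necessary Conditions

Theorem 1 can fail if $0<p<1$ or if the grid is not symmetric. Under the threshold rule, it can also fail if the midpoint convention of Section 3.1 is dropped. Appendix C gives an example of each failure.

### 4.4 Limitations

These results concern the error in the weights. The source paper uses the case $p=2$ to compare losses to second order when the Hessian is a multiple of the identity (its Theorem 2). Its results for other Hessians (its Theorems 3 and 4) are separate statements, and we do not revisit them.

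## 5 CONCLUSION

The tensor-level advantage of $\mathbf{S}\to\mathbf{Q}$ comes from one scalar fact: the cost of pruning a weight, relative to rounding it, is nondecreasing in its magnitude. Writing that cost as a maximum over the grid proves the fact directly. The ordering theorem and the optimality of $\mathbf{S}\to\mathbf{Q}$ follow by summation.

## REFERENCES

Anonymous. Towards a Unified Theory of Quantization and Sparsity. Manuscript under double-blind review, n.d.

Amir Beck and Nadav Hallak. On the Minimization Over Sparse Symmetric Sets: Projections, Optimality Conditions, and Algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

Simla Burcu Harma, Ayan Chakraborty, Elizaveta Kostenok, Danila Mishin, Dongho Ha, Babak Falsafi, Martin Jaggi, Ming Liu, Yunho Oh, Suvinay Subramanian, and Amir Yazdanbakhsh. Effective Interplay between Sparsity and Quantization: From Theory to Practice. In *International Conference on Learning Representations*, 2025. URL https://arxiv.org/abs/2405.20935.

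Minjun Kim, Jaehyeon Choi, Hyunwoo Yang, Jongjin Kim, Jinho Song, and U Kang. Prune-then-Quantize or Quantize-then-Prune? Understanding the Impact of Compression Order in Joint Model Compression, 2026. URL https://arxiv.org/abs/2603.18426.

Zhaosong Lu. Optimization over Sparse Symmetric Sets via a Nonmonotone Projected Gradient Method, 2015. URL https://arxiv.org/abs/1509.08581.

## A PROOF OF THEOREM 1

*Proof.* It suffices to treat finite $p$, since $\|\mathbf{v}\|_p\to\|\mathbf{v}\|_\infty$ as $p\to\infty$.

For $x\ge0$, let $r(x)$ be the distance from $x$ to $G$. The grid point $0$ is closer to $x$ than any negative one, so
$$g(x):=x^p-r(x)^p=\max_{c\in G,\ c\ge0}\left(|x|^p-|x-c|^p\right).\tag{1}$$
Each function under the maximum is nondecreasing in $x$, being the increment of the convex function $|t|^p$ over the interval $[x-c,x]$ of fixed length.[^1] The one with $c=0$ vanishes. Hence $g$ is nondecreasing and nonnegative.

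In both orders, a pruned weight has absolute error $|\mathbf{w}_i|$ and a retained weight has absolute error $r(|\mathbf{w}_i|)$. Indeed, zero rounds to zero and $G=-G$. Also, if $\overline{\mathbf{S}}$ retains any weight of $\mathbf{w}$, it retains one of largest magnitude, so the grid is unchanged. Subtracting $\sum_i r(|\mathbf{w}_i|)^p$ from each total error gives
$$\left\|\mathbf{w}-\overline{\mathbf{S}}\left(\overline{\mathbf{Q}}(\mathbf{w})\right)\right\|_p^p-\left\|\mathbf{w}-\overline{\mathbf{Q}}\left(\overline{\mathbf{S}}(\mathbf{w})\right)\right\|_p^p=\sum_{i\in B}g(|\mathbf{w}_i|)-\sum_{i\in A}g(|\mathbf{w}_i|).\tag{2}$$
The last sum consists of the $|A|$ smallest of the nonnegative numbers $g(|\mathbf{w}_i|)$. So (2) is nonnegative whenever $|B|\ge|A|$. This proves the theorem for the fixed-count rule, where $|A|=|B|=k$.

For the threshold rule, it remains to check that $|B|\ge|A|$. Put $\mathbf{q}=\overline{\mathbf{Q}}(\mathbf{w})$. By symmetry, each $|\mathbf{q}_i|$ is a grid point nearest to $|\mathbf{w}_i|$. Thus $|\mathbf{q}_j|<|\mathbf{q}_i|$ implies $|\mathbf{w}_j|\le\frac12(|\mathbf{q}_j|+|\mathbf{q}_i|)\le|\mathbf{w}_i|$, and then $|\mathbf{w}_j|<|\mathbf{w}_i|$ because equal magnitudes round to equal magnitudes. If $i\in A$, fewer than $k$ indices $j$ satisfy $|\mathbf{w}_j|<|\mathbf{w}_i|$, so fewer than $k$ satisfy $|\mathbf{q}_j|<|\mathbf{q}_i|$. Hence $A\subseteq B$. □

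[^1]: This is a standard property of any convex $\varphi$. For $x\le y$ and $c\ge0$, the points $x$ and $y-c$ lie in $[x-c,y]$ and have the same sum as its endpoints. Bounding $\varphi$ by its chord at these two points gives $\varphi(x)+\varphi(y-c)\le\varphi(x-c)+\varphi(y)$.

## B PROOF OF COROLLARY 2

*Proof.* An even convex function is nondecreasing on $[0,\infty)$. As in (1), it follows that
$$g_\varphi(x):=\varphi(x)-\varphi(r(x))=\max_{c\in G,\ c\ge0}\left(\varphi(x)-\varphi(x-c)\right)$$
is nondecreasing and nonnegative for $x\ge0$. Let $Z=\{i:\mathbf{z}_i=0\}$. For $i\notin Z$ we have $|\mathbf{w}_i-\mathbf{z}_i|\ge r(|\mathbf{w}_i|)$. The right side of the claimed inequality minus its left side is therefore at least
$$\sum_{i\in Z}g_\varphi(|\mathbf{w}_i|)-\sum_{i\in A}g_\varphi(|\mathbf{w}_i|),$$
which is nonnegative because $|Z|\ge|A|$. Taking $\varphi(t)=|t|^p$, and then letting $p\to\infty$, gives the statement about norms. □

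## C COUNTEREXAMPLES OUTSIDE THE HYPOTHESES

In each example, $k=1$ and $\|\mathbf{w}\|_\infty=3$, so the levels are $\mathcal{Q}=G/3$.

**Exponents below one.** Let $G=\{0,\pm1,\pm2,\pm3\}$ and $\mathbf{w}=(1,\frac54,3)$, with the fixed-count rule. Then $\mathbf{S}\to\mathbf{Q}$ returns $(0,1,3)$. Since $\overline{\mathbf{Q}}(\mathbf{w})=(1,1,3)$, the order $\mathbf{Q}\to\mathbf{S}$ may return $(1,0,3)$. For $0<p<1$ the latter is strictly better, as $(5/4)^p<1+(1/4)^p$.

**An asymmetric grid.** Let $G=\{0,1,2,3\}$ and $\mathbf{w}=(1,-2,3)$, with either rule. Then $\mathbf{S}\to\mathbf{Q}$ returns $(0,0,3)$, with $L_1$ error $3$. The order $\mathbf{Q}\to\mathbf{S}$ returns $(1,0,3)$, with $L_1$ error $2$.

**Asymmetric rounding at midpoints.** Let $G=\{0,\pm1,\pm2,\pm3\}$ and $\mathbf{w}=(-\frac32,\frac32,3)$. Use the threshold rule and round midpoints toward $+\infty$. Then $\mathbf{S}\to\mathbf{Q}$ returns $(0,0,3)$, with $L_1$ error $3$. Since $\overline{\mathbf{Q}}(\mathbf{w})=(-1,2,3)$, the order $\mathbf{Q}\to\mathbf{S}$ returns $(0,2,3)$, with $L_1$ error $2$.
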